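# Exact finite-time distributed cooperative learning in discrete time by continuous anonymous algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper shows that distributed cooperative learning (DCL) can converge in finitely many discrete steps under a continuous update law, without identifiers, without knowledge of the number $N$ of agents, and with a state dimension independent of $N$. The network is synchronous, undirected and connected in every round. Agents know their Metropolis weights and compute with real numbers. First, for every $\varepsilon\in(0,1]$, we construct time-invariant, locally Lipschitz algorithms whose outputs equal the exact average after $O(N^{2+\varepsilon})$ rounds on fixed networks and $O(N^{3+\varepsilon})$ rounds on switching networks. One state variable is an unbounded counter. Arbitrary initial states are allowed, at an extra delay proportional to the largest initial counter. This gives exact training of feedforward neural networks with random weights. Second, for inputs in a cube, we prove that continuous anonymous algorithms compute in finite time precisely those functions that depend only on the empirical distribution and are continuous for each $N$. Third, nonsmoothness is essential. Differentiable anonymous algorithms need exponentially many rounds on fixed networks in the worst case, and have no settling time bounded in terms of $N$ on switching networks.

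**Keywords:** Finite-time convergence; Distributed cooperative learning (DCL); Anonymous networks; Nonsmooth protocols; Random weights

## 1. Introduction

In distributed cooperative learning (DCL), agents holding separate data sets seek the model that centralized training would produce. For feedforward neural networks with random weights (FNNRWs), this model solves a regularized least-squares problem. Algorithms based on average consensus, on the alternating direction method of multipliers [2] or on the zero-gradient-sum strategy [3] approach it asymptotically.

Song, Chen and Dai [1] proposed a continuous-time DCL algorithm that converges in finite time, and discretized it by a Runge–Kutta method. Finite-time laws built from signed fractional powers, such as the consensus law in [4], have four attractive properties:

- the law is continuous;
- all agents use the same law, without identifiers;
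- no global knowledge of the network is needed;
- the state dimension does not grow with the network.

However, fixed-step discretizations of such laws generally leave a residual error [5]. It is therefore natural to ask whether any discrete-time algorithm is exact, takes polynomially many rounds, and keeps all four properties.

The exact discrete-time methods known to us each give up at least one of them. Linear finite-time consensus is designed from the graph [6]. The minimal-polynomial method [7,8], applied to least squares in [9], needs only $O(N)$ rounds. However, it stores order $N$ past values, tests a matrix rank and requires a fixed graph. Methods based on repeated max-consensus [10] use identifiers. Anonymous computation with discrete inputs is studied in [11]. Di Luna and Viglietta [12] obtain exact averages in $O(N)$ rounds on anonymous switching networks, using growing messages and exact comparisons of inputs. Olshevsky and Tsitsiklis [13] proved a lower bound for smooth memoryless averaging, and asked what can be gained from nonsmooth updates and from extra variables.

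The main difficulty is continuity. If equality tests are allowed and a bound on $N$ is known, agents can find the largest input, determine its frequency, remove it and repeat. But two equal inputs then take one stage, whereas two nearly equal inputs take two. This procedure is discontinuous, and an arbitrarily small message error can defeat its tests.

The purpose of this work is to answer the question affirmatively. First, we compute quantiles exactly by a continuous piecewise-linear iteration. It alternates a soft bisection with a reflection step that skips all scales at which no data lie. Its running time is therefore independent of the gaps between inputs. Second, given a bound on $N$, we obtain an averaging algorithm that is exact without noise and amplifies message errors only polynomially. Third, for noiseless messages, we remove the bound and the need for initialization, obtain an exact DCL algorithm, and characterize the computable functions. Finally, we prove an exponential separation from all differentiable anonymous algorithms, however much memory they use.

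Two ingredients are borrowed. Locating quantiles by approximate counting appears in [14], and rounding approximate frequencies to fractions of bounded denominator appears in [15]. Our algorithms use more rounds than the discontinuous methods of [7,8,12]. To our knowledge, they are the first to combine exactness in polynomial time with the four properties above.

Section 2 collects preliminaries, and Section 3 formulates the problem. Section 4 contains the algorithms and the comparative analysis. Section 5 gives an example, and Section 6 concludes.

*Notations.* For $\boldsymbol v\in\mathbb R^N$, $\bar v$ is the mean, $v_{(1)}\le\dots\le v_{(N)}$ are the sorted entries, and $\operatorname{osc}(\boldsymbol v)=v_{(N)}-v_{(1)}$; $\|\cdot\|$ is the Euclidean or Frobenius norm; $\mathbf 1$ is the all-ones vector; $[t]_a^b=\min\{\max\{t,a\},b\}$, which changes by at most $\nu$ if each of $t,a,b$ does; $[\boldsymbol A]_+$ is the projection of a symmetric matrix onto the positive semidefinite cone. Constants in $O(\cdot)$ may depend on $\varepsilon$, except in counts of registers.

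## 2. Preliminaries

### 2.1. Graph theory

In round $k$, the $N\ge2$ agents communicate over an undirected connected graph $\mathcal G(k)$. The network is *fixed* if $\mathcal G(k)$ is constant, and *switching* if it may change arbitrarily. If $n_i$ is the current degree of agent $i$, edge $\{i,j\}$ has the lazy Metropolis weight $a_{ij}=1/(2\max\{n_i,n_j\})$. We write $\mathcal L$ for the weighted Laplacian and $\boldsymbol P=\boldsymbol I-\mathcal L$.

### 2.2. FNNRWs

An FNNRW with $l$ hidden neurons computes $\sum_{j=1}^l s_j(\boldsymbol z)\boldsymbol w_j$. The features $s_j$ are drawn at random once and shared by all agents. Only the output weights $\boldsymbol W\in\mathbb R^{l\times n}$ are trained. Agent $i$ holds a feature matrix $\boldsymbol S_i$ and targets $\boldsymbol Y_i$, and its cost is

$$E_i(\boldsymbol W)=\tfrac12\|\boldsymbol Y_i-\boldsymbol S_i\boldsymbol W\|^2+\tfrac K2\|\boldsymbol W\|^2,$$

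where $K>0$ is a common per-agent regularization parameter. The minimizer of $\sum_iE_i$ is

$$\boldsymbol W^*=\Big(\frac1N\sum_i\boldsymbol S_i^T\boldsymbol S_i+K\boldsymbol I\Big)^{-1}\frac1N\sum_i\boldsymbol S_i^T\boldsymbol Y_i.\tag{1}$$

### 2.3. Asymptotic consensus and superposition

**Lemma 1** ([16, Theorem 2.1 and Lemma 2.2]). *The matrix $\boldsymbol P$ is symmetric and stochastic. Its eigenvalues lie in $[0,1]$, and the second largest is less than $1-1/(71N^2)$. Let the network be fixed, $U\ge N$, $\beta=1-2/(9U+1)$, and*

$$\boldsymbol v(k+1)=\boldsymbol P\big((1+\beta)\boldsymbol v(k)-\beta\boldsymbol v(k-1)\big),\qquad \boldsymbol v(-1)=\boldsymbol v(0)=\boldsymbol v.\tag{2}$$

*Then $\|\boldsymbol v(k)-\bar v\mathbf 1\|^2\le2(1-1/(9U))^k\|\boldsymbol v-\bar v\mathbf 1\|^2$.*

**Lemma 2** (Kolmogorov [17]). *For $\Lambda\ge2$, every continuous $G:[0,1]^\Lambda\to\mathbb R$ has the form*

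$$G(\boldsymbol u)=\sum_{a=0}^{2\Lambda}\Phi_a\Big(\sum_{b=1}^{\Lambda}\psi_{ab}(u_b)\Big)$$

*with continuous functions $\Phi_a,\psi_{ab}:\mathbb R\to\mathbb R$.*

## 3. Problem formulation

**Definition 1.** In an *anonymous algorithm*, each agent has a read-only input and a state consisting of finitely many real *registers*. In round $k$, agent $i$ does the following.

1. It broadcasts a message computed from its state and input.
2. It receives the unordered list of pairs $(a_{ij}(k),\text{message of }j)$ from its neighbors.
3. It computes its next state from this list, its state and its input.

Its output is a function of its state. All agents use the same maps and, unless stated otherwise, the same initial state. The maps may depend on $k$; if they do not, the algorithm is *time-invariant*. The algorithm is continuous, piecewise linear or locally Lipschitz if its maps have that property for each fixed list of weights.

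Local arithmetic is exact, and messages are noiseless unless stated otherwise.

**Definition 2.** An algorithm *computes $f$ in finite time* on a class of networks if there are numbers $T_N$ with the following property. On every $N$-agent network in the class and for every input, all outputs equal $f(x_1,\dots,x_N)$ at all rounds $k\ge T_N$.

We seek a continuous time-invariant algorithm that computes (1) with $T_N$ polynomial in $N$, and whose maps and number of registers do not depend on $N$. By (1), the central task is to compute the average of real inputs $x_i$.

## 4. Finite-time DCL algorithms and comparative analysis

### 4.1. Two network operations

In Sections 4.1–4.3, the agents know an integer $U\ge N$. They access the network through two operations. In each, agent $i$ submits a number $v_i$ and receives an answer.

- $\mathrm{MAX}(v_i)$ returns a number within $\nu$ of $\max_jv_j$.
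- $\mathrm{AVG}(v_i)$ returns a number within $\delta\operatorname{osc}(\boldsymbol v)+\nu$ of $\bar v$.

Different agents may receive different answers. We put $\mathrm{MIN}(v_i)=-\mathrm{MAX}(-v_i)$. The parameter $\nu\ge0$ accounts for noise. Even when $\nu=0$, the operation AVG is only approximate.

**Lemma 3.** *Let $\delta\in(0,1/2)$. Both operations have continuous piecewise-linear anonymous implementations with $O(1)$ registers and scalar messages. They take at most $\tau=O(U\log(U/\delta))$ rounds on fixed networks and $\tau=O(U^2\log(U/\delta))$ rounds on switching networks. If every received message has error at most $\nu_0$, one may take $\nu=U\tau^2\nu_0$.*

**Proof.** For MAX, each agent takes the maximum of its own and its neighbors' values for $U$ rounds. By connectivity, the set of agents holding the maximum grows in every round until it contains all agents. Message errors contribute at most $U\nu_0$.

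For AVG on a switching network, iterate $\boldsymbol v\leftarrow\boldsymbol P(k)\boldsymbol v$. The bound on $\tau$ follows from Lemma 1 and $\|\boldsymbol v-\bar v\mathbf 1\|\le\sqrt U\operatorname{osc}(\boldsymbol v)$. Since the matrices are stochastic, message errors contribute at most $\tau\nu_0$.

On a fixed network, use (2), and apply Lemma 1 in the same way. For an eigenvalue $\sigma\in[0,1]$ of $\boldsymbol P$, both roots of $\zeta^2-\sigma(1+\beta)\zeta+\sigma\beta$ lie in the closed unit disc. Hence a disturbance is amplified by at most $j+1$ after $j$ further rounds. Message errors therefore contribute at most $\sqrt U\tau^2\nu_0$. ∎

### 4.2. Exact quantiles by a continuous iteration

Fix an integer $Q\ge U$, and set $\eta=Q^{-2}$ and $\delta=\eta/16$. For $\boldsymbol y\in\mathbb R^N$ define

$$q_0(\boldsymbol y)=y_{(1)},\qquad q_\kappa(\boldsymbol y)=y_{(\lceil\kappa N/Q\rceil)},\quad \kappa=1,\dots,Q.$$

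Let $\kappa\ge1$, $\alpha=\kappa/Q$ and $q=q_\kappa(\boldsymbol y)$. Since $\lceil\alpha N\rceil-1\le\alpha N-1/Q$, we have

$$\frac{\#\{i:y_i\le q\}}N\ge\alpha,\qquad \frac{\#\{i:y_i<q\}}N\le\alpha-\eta.\tag{3}$$

**Algorithm 1:** $\mathrm{SELECT}(\boldsymbol y,\kappa,J)$. Set $a=\mathrm{MIN}(y_i)$ and $b=\mathrm{MAX}(y_i)$. Perform the following pass $12J$ times, and then return $(a+b)/2$.

1. Put $c=(a+b)/2$ and $r=|b-a|/2$.
2. (Soft count.) Obtain $\hat s_i=\mathrm{AVG}\big([c+r/4-y_i]_0^{r/2}\big)$.
3. (Soft bisection.) Put
$$t_i=\Big[\frac4\eta\Big(\big(\alpha-\tfrac\eta2\big)\frac r2-\hat s_i\Big)\Big]_{-r/2}^{r/2},\qquad g_i=c+t_i-\frac{3r}4,\qquad h_i=c+t_i+\frac{3r}4.$$
4. (Reflection.) Update
$$a=\mathrm{MIN}\big(\min\{g_i+|y_i-g_i|,\,h_i\}\big),\qquad b=\mathrm{MAX}\big(\max\{h_i-|y_i-h_i|,\,g_i\}\big).$$

All these maps are continuous and piecewise linear, and the order of the instructions does not depend on the data.

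Call a pass *ideal* if all agents start with the same $(c,r)$, the values $y_i$ and the extrema are exact, and each $\hat s_i$ is within $\delta r/2$ of the mean of the numbers submitted in Step 2. When $\nu=0$ and the $y_i$ are exact, every pass is ideal.

**Lemma 4.** *Let an ideal pass take $(c,r)$ to $(c',r')$.*

*(i) Always, $r'\le7r/8$ and $|c'-c|\le5r/4$.*

*(ii) If $r>0$ and $|q-c|\le5r/4$, then*

$$|q-c'|\le r'\le D(r),\qquad D(r):=\max\{|y_i-q|:\ |y_i-q|<3r\}.\tag{4}$$

**Proof.** (i) We have $|\hat s_i-\hat s_j|\le\delta r$, so $|t_i-t_j|\le r/4$. Thus all the intervals $[g_i,h_i]$ lie in one subinterval of $[c-5r/4,c+5r/4]$ of length at most $7r/4$. Both numbers submitted by agent $i$ in Step 4 belong to $[g_i,h_i]$. This proves (i).

(ii) We first show that $q\in[g_i,h_i]$ for every $i$. There are three cases.

- If $q\le c-r/4$, every agent with $y_i\le q$ submits $r/2$ in Step 2. By (3), the mean is at least $\alpha r/2$. The argument of the bracket in Step 3 is then at most $-7r/8$. Hence $t_i=-r/2$ and $[g_i,h_i]=[c-5r/4,c+r/4]$, which contains $q$.
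- If $q\ge c+r/4$, only agents with $y_i<q$ can submit a positive number. By (3), the mean is at most $(\alpha-\eta)r/2$. Hence $t_i=r/2$ and $[g_i,h_i]=[c-r/4,c+5r/4]$, which contains $q$.
- Otherwise $|q-c-t_i|\le r/4+r/2$, whatever the value of $t_i$.

An agent with $y_i=q$ therefore submits $q$ in both parts of Step 4. So the new endpoints satisfy $a\le q\le b$, which gives $|q-c'|\le r'$.

Next consider the numbers submitted to MIN. If $|y_i-q|\ge3r$, then $|y_i-g_i|\ge3r/2=h_i-g_i$, and the agent submits $h_i\ge q$. If $|y_i-q|<3r$, it submits at least $\min\{y_i,h_i\}\ge q-D(r)$. Hence $a\ge q-D(r)$. By symmetry $b\le q+D(r)$, and (4) follows. ∎

Part (i) alone gives only geometric convergence. By (4), the radius also drops at once to the next scale at which data are present. There are finitely many such scales.

**Lemma 5.** *Suppose that $\boldsymbol y$ has at most $J$ distinct entries and that agent $i$ holds $y_i$ with error at most $\nu$. Then every agent's result in Algorithm 1 is within $CJQ^2\nu$ of $q_\kappa(\boldsymbol y)$, where $C$ is an absolute constant. In particular, the result is exact when $\nu=0$.*

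**Proof.** Let $(c_j,r_j)$ be the center and radius formed from the true extrema of the numbers submitted in Step 4 of pass $j$. For $j=0$, use the initial calls. The agents' copies are within $\nu$ of $c_j$ and $r_j$.

Compare the next pass with an ideal pass from $(c_j,r_j)$. The numbers submitted in Step 2 differ by at most $3\nu$. So each answer is within $\delta(r_j/2+6\nu)+4\nu$ of the ideal mean, and hence within $5\nu$ of an answer allowed in an ideal pass. For these ideal answers, $t_i$ differs by at most $22\nu/\eta$, and $g_i,h_i$ differ by at most $24\nu/\eta$. The numbers submitted in Step 4 differ by at most $49\nu/\eta$. Thus each of $c_{j+1},r_{j+1}$ is within

$$\mu=50Q^2\nu$$

of the result of an ideal pass from $(c_j,r_j)$.

Initially $|q-c_0|\le r_0+2\mu$. Suppose that $|q-c_j|\le r_j+2\mu$ and $r_j>40\mu$. Then both parts of Lemma 4 apply, and with $D_j=D(r_j)$ they give

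$$|q-c_{j+1}|\le r_{j+1}+2\mu,\qquad r_{j+1}\le0.9\,r_j,\qquad r_{j+1}\le D_j+\mu.\tag{5}$$

Assume that $r_j>40\mu$ for all $j\le12J$. For $j\le12(J-1)$, (5) yields $0<r_{j+1}\le\frac{40}{39}D_j$, and therefore

$$D_{j+12}<3r_{j+12}\le3\,(0.9)^{11}\,\tfrac{40}{39}\,D_j<D_j.$$

Thus $D_0>D_{12}>\dots>D_{12(J-1)}>0$ are $J$ distinct positive distances from $q$ to entries of $\boldsymbol y$. There are at most $J-1$ such distances, which is a contradiction.

Hence there is a first $j\le12J$ with $r_j\le40\mu$, and at that time $|q-c_j|\le42\mu$. By Lemma 4(i), the radius stays at most $40\mu$ afterwards, and each remaining pass moves the center by at most $51\mu$. The final error is at most $42\mu+612J\mu+\nu$. ∎

### 4.3. Exact averages

Write $q_\kappa=q_\kappa(\boldsymbol x)$. Since $N\le Q$, the ranks defining $q_\kappa$ and $q_{\kappa'}$ differ by at most $\kappa'-\kappa$ when $\kappa<\kappa'$. Hence the clipped vector with entries $[x_i]_{q_\kappa}^{q_{\kappa'}}$ has at most $\kappa'-\kappa+1$ distinct entries. Clipping is monotone, so this vector has the same quantiles as $\boldsymbol x$ at all indices between $\kappa$ and $\kappa'$. Moreover,

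$$x_i=q_0+\sum_{\kappa=0}^{Q-1}\Big([x_i]_{q_\kappa}^{q_{\kappa+1}}-q_\kappa\Big).\tag{6}$$

As $i$ varies, the $\kappa$th summand takes only the values $0$ and $w=q_{\kappa+1}-q_\kappa$. Its mean is therefore $\phi w$, where $\phi$ belongs to the set $\mathcal F$ of fractions in $[0,1]$ with denominator at most $Q$.

Distinct elements of $\mathcal F$ are at least $\eta$ apart. Let $\rho:\mathbb R\to[0,1]$ equal $\phi$ on $[\phi-\eta/4,\phi+\eta/4]$ for each $\phi\in\mathcal F$. Interpolate linearly between these intervals, and let $\rho$ be constant beyond them. Its slopes lie in $[0,2]$. Define

$$\operatorname{rnd}(s,w)=w\,\rho(s/w)\quad(w>0),\qquad \operatorname{rnd}(s,w)=0\quad(w\le0).$$

This function is continuous and piecewise linear, with both partial derivatives bounded by $2$ in absolute value. For $w\ge0$ and $\phi\in\mathcal F$,

$$|s-\phi w|\le\delta w\quad\Longrightarrow\quad\operatorname{rnd}(s,w)=\phi w.\tag{7}$$

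Now choose an integer $d\ge1$, and put $R=\lceil U^{1/d}\rceil$ and $Q=R^d$.

**Algorithm 2.** Compute $q_0=\mathrm{MIN}(x_i)$ and $q_Q=\mathrm{MAX}(x_i)$, and initialize an accumulator to $q_0$. Call $\mathrm{SUM}(0,d)$ and output the accumulator.

The procedure $\mathrm{SUM}(\kappa,j)$ receives the computed values of $q_\kappa$ and $q_{\kappa'}$, where $\kappa'=\kappa+R^j$. It uses $y_i=[x_i]_{q_\kappa}^{q_{\kappa'}}$.

- If $j=0$, it adds $\operatorname{rnd}\big(\mathrm{AVG}(y_i-q_\kappa),\,q_{\kappa'}-q_\kappa\big)$ to the accumulator.
- If $j\ge1$, then for $u=1,\dots,R$ in turn, it computes $q_{\kappa+uR^{j-1}}$ by $\mathrm{SELECT}(\boldsymbol y,\kappa+uR^{j-1},R^j+1)$ and calls $\mathrm{SUM}(\kappa+(u-1)R^{j-1},j-1)$.

**Theorem 1.** *Let $\varepsilon\in(0,1]$, let $U\ge N$ be known, and take $d=\lceil2/\varepsilon\rceil$. Algorithm 2 is anonymous, continuous and piecewise linear, with round-dependent maps, $O(1/\varepsilon)$ registers and scalar messages. For every $\boldsymbol x\in\mathbb R^N$, all agents output exactly $\bar x$ after*

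$$O(U^{2+\varepsilon})\ \text{rounds on fixed networks},\qquad O(U^{3+\varepsilon})\ \text{rounds on switching networks},$$

*using the corresponding implementation in Lemma 3. If every received message has error at most $\nu_0$, the output error is $O(U^{16/\varepsilon}\nu_0)$. The algorithm does not need to know $\nu_0$.*

**Proof.** Suppose that $\nu_0=0$. By Lemma 5 and induction down the recursion, every computed quantile is exact. By (7), each call with $j=0$ adds the exact mean of one summand of (6). Each summand is visited once, so the output is $\bar x$.

There are $R^{d-j}$ calls of SUM at level $j$. For $j\ge1$, each performs $R$ selections of $O(R^j)$ network operations. The total number of operations is thus $O(dRQ)$. Since $R\le2U^{1/d}$ and $Q\le2^dU$, this is $O(U^{1+\varepsilon/2})$. Multiplying by $\tau$ gives the stated numbers of rounds.

All indices are determined by the round number. An agent stores two quantiles per level and recomputes $y_i$ from its input when needed. So $2d+O(1)$ registers suffice.

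Finally, let $\nu_0>0$. Suppose that the quantiles passed to a call have error at most $\nu'\ge\nu$. Then the clipped inputs have error at most $\nu'$. By Lemma 5, the quantiles passed to the next level have error at most $C'Q^3\nu'$, with $C'$ absolute. At level $0$, the answer of AVG is within $\delta w+O(\nu')$ of the true mean $\phi w$, and the computed width is within $2\nu'$ of $w$. By (7) and the Lipschitz bound on rnd, that call contributes an error $O(\nu')$.

Summing over the $Q$ calls at level $0$ gives the error $O(Q^{3d+1}\nu)$. Lemma 3 gives $\nu=O(U^6\nu_0)$, and $3d+7\le16/\varepsilon$. ∎

**Remark 1.** The choice $d=\lceil\log_2U\rceil$ gives $R=2$ and $Q<2U$. The noiseless part of the proof then gives $O(\log U)$ registers and $O(U\log U)$ network operations. On a fixed network this is $O(U^2\log^2U)$ rounds.

### 4.4. A time-invariant algorithm without a bound on the network size

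We now try increasing bounds $U$ and store the round number in a register. An arbitrary initial counter need not be an integer, and no continuous map rounds every real number to a nearby integer. We therefore run two copies half a step apart.

Put $\gamma=2+\varepsilon$ for the class of fixed networks, and $\gamma=3+\varepsilon$ for the class of switching networks.

**Theorem 2.** *For each $\varepsilon\in(0,1]$ and each of these two classes, there is a single time-invariant, locally Lipschitz anonymous algorithm with $O(1/\varepsilon)$ registers and three real numbers per message that has the following property. For every $N\ge2$, every network in the class, every $\boldsymbol x\in\mathbb R^N$ and arbitrary, possibly different, initial states, all outputs equal $\bar x$ from round*

$$O(N^\gamma+\theta_*)$$

*onwards. Here $\theta_i$ is the counter register of agent $i$, and $\theta_*=\max\{0,\theta_1(0),\dots,\theta_N(0)\}$.*

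**Proof.** Form an infinite program consisting of epochs $e=1,2,\dots$. Epoch $e$ runs Algorithm 2 afresh from the inputs with $U=2^e$. At its end, it copies the result to a result register, which is otherwise unchanged. Pad the epoch to length $\lceil C_\varepsilon2^{\gamma e}\rceil$, with $C_\varepsilon$ large enough. The maps of an epoch are defined and continuous even if $2^e<N$.

Let $M_j$ and $\Psi_j$ be the message map and the update map of instruction $j\ge0$ of this program. Choose a Lipschitz function $\chi$ that equals $1$ on $[-1/3,1/3]$ and vanishes outside $(-1/2,1/2)$. For $\theta\in\mathbb R$, define

$$M_\theta=\sum_{j\ge0}\chi(\theta-j)M_j,\qquad \Psi_\theta=\sum_{j\ge0}\chi(\theta-j)\Psi_j.$$

The sums are locally finite, so these maps are locally Lipschitz jointly in $\theta$ and their other arguments.

Each agent runs two separate copies of the program, indexed by $\theta_i$ and by $\theta_i+1/2$. It also broadcasts $\theta_i$ and updates it by

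$$\theta_i\leftarrow1+\max\{0,\ \theta_i,\ \theta_j\ (j\text{ a neighbor of }i)\}.\tag{8}$$

Let $\omega:\mathbb R\to[0,1]$ be Lipschitz and $1$-periodic. Require $\omega(\theta)=1$ when $\operatorname{dist}(\theta,\mathbb Z)\le1/6$, and $\omega(\theta)=0$ when $\operatorname{dist}(\theta,\mathbb Z)\ge1/3$. If $o_i$ and $o_i'$ are the result registers of the two copies, the output is

$$\omega(\theta_i)\,o_i+(1-\omega(\theta_i))\,o_i'.$$

This algorithm is time-invariant and locally Lipschitz.

By (8) and connectivity, $\theta_i(k)=\theta_*+k$ for all $i$ and all $k\ge N$. From then on, the two output weights are constant and common to all agents. If a copy has positive weight, its index is within $1/3$ of an integer. At every round $k\ge N$, all agents therefore execute exactly instruction $k+j_0$ in that copy, for a fixed integer $j_0\in[0,\theta_*+1]$.

Take the first epoch that has $2^e\ge N$ and starts at an instruction numbered at least $N+\theta_*+1$. Since epoch lengths grow geometrically, it ends by instruction $O(N^\gamma+\theta_*)$. In each copy of positive weight, Theorem 1 shows that this epoch and all later ones write $\bar x$. ∎

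**Corollary 1** (exact DCL). *On either class of networks, there is a time-invariant, locally Lipschitz anonymous algorithm, independent of $N$, with $O(l^2+ln/\varepsilon)$ registers and $2ln+1$ real numbers per message, such that for all training data and all initial states,*

$$\boldsymbol W_1(k)=\dots=\boldsymbol W_N(k)=\boldsymbol W^*$$

*from round $O(lN^\gamma+\theta_*)$ onwards.*

**Proof.** Split the $l(l+1)/2+ln$ independent entries of $\boldsymbol S_i^T\boldsymbol S_i$ and $\boldsymbol S_i^T\boldsymbol Y_i$ into at most $l+1$ batches of size at most $ln$. In each epoch of Theorem 2, process the batches in turn, and the entries of a batch in parallel. This multiplies the epoch lengths by at most $l+1$.

Let $\hat{\boldsymbol A}_i$ and $\hat{\boldsymbol B}_i$ be the resulting estimates of the two averages in (1). Agent $i$ outputs

$$\boldsymbol W_i=([\hat{\boldsymbol A}_i]_++K\boldsymbol I)^{-1}\hat{\boldsymbol B}_i.$$

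This map is locally Lipschitz everywhere, and it returns $\boldsymbol W^*$ once the averages are exact. ∎

**Remark 2.** Only the outputs settle. The counter grows and the work registers keep running. The messages have the size of the weight matrix up to a constant factor, but they depend on local Gram matrices, and no privacy guarantee is claimed.

Exact averages also determine what else can be computed.

**Theorem 3.** *Let $f$ be a real function of tuples $(\boldsymbol x_1,\dots,\boldsymbol x_N)$, where $N\ge3$ is arbitrary and $\boldsymbol x_i\in[0,1]^m$. The following are equivalent.*

*(a) Some continuous anonymous algorithm, independent of $N$, computes $f$ in finite time on all fixed cycles.*

*(b) The function $f$ is continuous for each $N$ and depends only on the empirical distribution of the inputs.*

*(c) Some continuous time-invariant anonymous algorithm, independent of $N$, computes $f$ in finite time on all switching networks with $N\ge3$. It uses three real numbers per message and an absolute constant number of registers.*

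**Proof.** Clearly (c) implies (a).

Assume (a). The output at round $T_N$ is a finite composition of continuous maps, so $f$ is continuous for each $N$. Relabeling the agents shows that $f$ is invariant under permutations. Now repeat the inputs of an $N$-cycle periodically around a $jN$-cycle. By induction on the round, corresponding agents have equal states. Thus $f$ is also invariant under replication. Two tuples with the same empirical distribution become permutations of each other after replication to a common length. This proves (b).

Assume (b), and fix $U\ge4$. Let $\mathcal X$ be the disjoint union of the spaces $([0,1]^m)^N$ for $3\le N\le U$; it is compact. Let $\Gamma:\mathcal X\to[0,1]^\Lambda$ list the averages of all monomials of degree at most $2U$.

Two empirical distributions arising from $\mathcal X$ have at most $2U$ atoms together, and polynomials of this degree interpolate any function on those atoms. So $\Gamma$ determines the empirical distribution, and $f=G\circ\Gamma$ for some $G$. A continuous map from a compact space onto a Hausdorff space is a quotient map, so $G$ is continuous on $\Gamma(\mathcal X)$. By Tietze's theorem, it extends continuously to $[0,1]^\Lambda$.

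Write $G$ as in Lemma 2. The agents evaluate the double sum with two accumulators. Whenever a coordinate of $\Gamma$ is needed, they recompute it by Theorem 1 with $\varepsilon=1$. This is a finite continuous program with scalar messages and an absolute constant number of registers, and it is correct whenever $N\le U$. Use these programs, for $U=4,8,\dots$, as the epochs in the proof of Theorem 2, without padding. The same argument proves (c). ∎

Theorem 3 applies, for instance, to each output weight of an FNNRW trained with an $\ell_2$-regularized logistic loss, when every agent holds a fixed number of bounded samples. For general $f$ it is an existence statement, and it does not bound the cost of evaluating the local maps.

### 4.5. Comparative analysis

We first show that the corners in the maps above cannot be removed.

**Theorem 4.** *Consider an anonymous algorithm that may depend on $N$ and may use any finite numbers of registers and message coordinates. Suppose that, on regular graphs, its maps are differentiable along the trajectory generated by one input whose entries are all equal.*

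*(i) If $4$ divides $N$, there is no round $T$ at which all outputs equal $\bar x$ for all inputs and all switching sequences of $N$-cycles.*

*(ii) Suppose that $6$ divides $N\ge12$, and that at round $T$ all outputs equal $\bar x$ for all inputs and all fixed connected $6$-regular graphs on $N$ vertices. Then $T\ge2^{N/6-2}$.*

**Proof.** Include the input in the state, and consider $\Delta$-regular graphs. For the constant input, all agents follow one trajectory, which does not depend on the graphs. Along this trajectory, let $\boldsymbol B_k$ be the derivative of the update with respect to the agent's own state. By symmetry, the derivatives with respect to the neighbors' states are all equal to one matrix $\boldsymbol C_k$.

Let $\boldsymbol A(k)$ be the $0$–$1$ adjacency matrix, and suppose that $\boldsymbol A(k)\boldsymbol v=\sigma_k\boldsymbol v$ for all $k<T$. Perturb the input in the direction $\boldsymbol v$. By the chain rule and induction, the derivative of the state of agent $i$ at round $T$ is

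$$v_i\,(\boldsymbol B_{T-1}+\sigma_{T-1}\boldsymbol C_{T-1})\cdots(\boldsymbol B_0+\sigma_0\boldsymbol C_0)\,\boldsymbol u$$

for a fixed vector $\boldsymbol u$. Hence the derivative of its output is $v_i\,p(\sigma_0,\dots,\sigma_{T-1})$. Here $p$ is affine in each variable and does not depend on the graphs. Exactness at round $T$ forces

$$p(\Delta,\dots,\Delta)=1,\qquad p(\sigma_0,\dots,\sigma_{T-1})=0\ \text{ whenever }\boldsymbol v\ne\boldsymbol0,\ \bar v=0.\tag{9}$$

(i) Let $\boldsymbol v$ have $N/2$ entries equal to $1$ and $N/2$ equal to $-1$. Arranging the agents on a cycle with the pattern $+-+-\cdots$ gives the eigenvalue $-2$. The pattern $++--\cdots$ gives the eigenvalue $0$. Either cycle may be used in each round, so $p$ vanishes on $\{-2,0\}^T$. Being affine in each variable, $p$ is identically zero. This contradicts (9).

(ii) The polynomial $p(\sigma,\dots,\sigma)$ is nonzero and has degree at most $T$. By (9), it vanishes at every adjacency eigenvalue other than $6$ of every graph under consideration. It suffices to exhibit $2^{N/6-2}$ distinct such eigenvalues.

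Write $N=6(L+1)$. Put $b_0=b_{L+1}=0$ and $b_1=4$, and choose any $b_2,\dots,b_L\in\{1,2\}$. Take layers $0,\dots,L$, each a copy of $\mathbb Z_6$. Join vertex $u$ of layer $j-1$ to vertices $u,\dots,u+b_j-1$ of layer $j$. Inside layer $j$, place a regular graph of degree $6-b_j-b_{j+1}\in\{0,\dots,5\}$. The resulting graph is connected and $6$-regular.

For vectors that are constant on layers, the equation $(6\boldsymbol I-\boldsymbol A)\boldsymbol v=\lambda\boldsymbol v$ reads

$$b_j(v_j-v_{j-1})+b_{j+1}(v_j-v_{j+1})=\lambda v_j,\qquad j=0,\dots,L.\tag{10}$$

Let $\lambda$ be the largest eigenvalue of (10), with eigenvector $\boldsymbol v$. The test vector $(1,-1,0,\dots,0)$ gives $\lambda\ge8$. We show that $\lambda$ determines $b_2,\dots,b_L$.

Define $z_{L+1}=0$ and

$$\frac1{z_j}=\frac1{b_j}-\frac1{\lambda-z_{j+1}},\qquad j=L,\dots,2.\tag{11}$$

Backward induction gives $0<z_j\le4$. It also gives $1/z_j\in[3/4,1)$ if $b_j=1$, and $1/z_j\in[1/4,1/2)$ if $b_j=2$.

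The relation $b_{j+1}(v_j-v_{j+1})=z_{j+1}v_j$ is trivial for $j=L$. If it holds for some $j\ge2$, then (10) gives

$$v_j=-\frac{b_j}{\lambda-z_{j+1}-b_j}\,v_{j-1},$$

where the denominator is positive. By (11), the relation then holds for $j-1$. Consequently $(v_0,v_1)\ne(0,0)$, and the first two equations in (10) become

$$4(v_0-v_1)=\lambda v_0,\qquad 4(v_1-v_0)=(\lambda-z_2)v_1.$$

Their determinant vanishes, so $(\lambda-4)(\lambda-z_2-4)=16$. Thus $\lambda$ determines $z_2$. Each $z_j$ determines $b_j$, because the two intervals above are disjoint, and then (11) determines $z_{j+1}$. The $2^{L-1}$ choices therefore give distinct adjacency eigenvalues $6-\lambda$. ∎

**Remark 3.** Theorem 4 also applies to DCL. Take $l=n=1$ and one sample per agent, with a common feature value $s\ne0$ and target $x_i$. Then $\boldsymbol W^*=s\bar x/(s^2+K)$.

Next we show that, for $U=O(N)$, the number of operations in Remark 1 is optimal up to a logarithmic factor.

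**Proposition 1.** *Suppose that an algorithm communicates only through a fixed finite sequence of scalar MAX and AVG operations, and that its local maps are continuous. Suppose that it outputs $\bar x$ for all inputs and all answers allowed with $\nu=0$ and some $\delta>0$. Then it uses at least $N-1$ MAX operations.*

**Proof.** We maintain a nonempty open set $\Omega$ of inputs, a set $I$ of agents, and allowed answers with the following property. On $\Omega$, everything known to agent $i$ is a continuous function of $x_i$ and $(x_j)_{j\in I}$. Initially $\Omega=\mathbb R^N$ and $I=\emptyset$.

At a MAX operation, $\Omega$ is covered by the $N$ relatively closed sets on which a given agent attains the maximum. One of them has nonempty interior. Restrict $\Omega$ to that interior, and add that agent to $I$.

At an AVG operation, suppose first that the submitted numbers agree throughout $\Omega$. Then each agent receives its own number back. Otherwise, choose a point of $\Omega$ at which their oscillation is positive. The mean at that point is an allowed constant answer on a neighborhood of it, and we restrict $\Omega$ to this neighborhood.

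At the end, an agent's output on $\Omega$ depends on at most $|I|+1$ inputs. Since the output equals $\bar x$, we have $|I|\ge N-1$. ∎

## 5. An illustrative example

A hand calculation shows the effect of the reflection step. Let the inputs to Algorithm 1 take the two values $0$ and $1$, let the target quantile be $q=0$, and let $\nu=0$.

In the first pass, $c=r=1/2$ and $[g_i,h_i]=[-1/8,5/8]$. Agents holding $0$ submit $0$ to both extrema. Agents holding $1$ submit $5/8$ to MIN and $1/4$ to MAX. The new interval is $[0,1/4]$.

In the second pass, $c=r=1/8$ and $[g_i,h_i]=[-1/32,5/32]$. Agents holding $1$ now submit $5/32$ to MIN and $-1/32$ to MAX, so they affect neither extremum. The interval collapses to $\{0\}$ and stays there, although every average was only approximate.

## 6. Conclusion

On synchronous undirected networks that are connected in every round, DCL can be completed exactly in polynomially many rounds. This is possible with one continuous time-invariant law, without identifiers or knowledge of the network size, and with a number of real registers independent of that size. As in continuous time, nonsmoothness is the deciding property. Differentiable anonymous laws need exponentially many rounds on fixed networks in the worst case, and have no uniform settling time on switching networks.

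The optimal number of rounds remains open. On fixed networks, it lies between the diameter bound $\Omega(N)$ and our bound $O(N^{2+\varepsilon})$. Proposition 1 shows that using fewer global operations can gain little, so a substantial improvement would need to overlap these operations or use the network in another way.
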